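# The dimension threshold for tuning-free element-wise secant methods

Claude

*Autonomous unpublished manuscript*

**Abstract.** An inexpensive way to give each parameter its own learning rate is to divide its last change by the last change of its partial derivative. This rule solves every separable quadratic in one step and has no hyper-parameter, but its convergence on coupled problems has remained unsettled. We show that a two-point element-wise rule that is exact on separable quadratics, and converges on all strongly convex quadratics, exists if and only if the dimension is at most two. In two dimensions, the untuned MADAGRAD method produces an $\varepsilon$-accurate iterate within $\mathcal O(\kappa_*\log(1/\varepsilon))$ steps, where $\kappa_*$ is the condition number after optimal diagonal scaling. In three or more dimensions, every exact rule has geometrically divergent orbits on quadratics with condition number arbitrarily close to one. No constant damping removes this failure. Limiting the growth of the learning rates does not give global convergence either: a broad class of such rules, including basic forms of Quickprop and Rprop, diverges on a softmax cross-entropy from an open set of initial states. Finally, without the absolute value, the planar iteration is integrable and diverges from almost every point of an open set on every non-separable quadratic.

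*Keywords:* Gradient descent optimization; Adaptive learning rate; Secant method; Global convergence; Integrable map

## 1. Introduction

Many training algorithms assign a separate learning rate to each parameter. Ideally, each parameter would infer its rate from its own recent history, leaving nothing to tune. The oldest proposal of this kind applies the secant method to every coordinate separately. It appears in Wegstein's (1958) method, in Quickprop (Fahlman, 1988), and in the MADAGRAD method of Saab, Saab, Phoha, Zhu, and Ray (2022), which takes the absolute value of the secant ratio.

On a separable quadratic, this construction is Newton's method. On a coupled problem, a partial derivative also changes because other parameters move, so the ratio may have any size and either sign. Saab et al. (2022) nevertheless observed fast convergence of the untuned rule on test functions of one and two variables. Their guarantees do not explain these observations. They require either hyper-parameters restricted by the smoothness constant, or bounds on the generated rates that cannot be checked beforehand.

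This paper determines how far the untuned rule can be trusted. Its success on quadratics of two variables is a theorem, and the absolute value is essential to it. In three variables the theorem fails, both for MADAGRAD and for every other two-point rule that is exact on separable quadratics.

### 1.1. Related work

Scalar secant steps have a well-developed theory. Barzilai and Borwein (1988) proved superlinear convergence on planar quadratics. Raydan (1993) proved convergence on quadratics in every dimension, and Dai and Liao (2002) obtained a linear rate. Li, Jiang, and Hong (2026) showed that superlinear convergence fails on an open set of problems in every dimension at least four. Malitsky and Mishchenko (2020) combined a damped scalar secant step with a limit on its growth, and proved convergence on smooth convex functions without tuning. Theorems 2 and 3 show that the corresponding two-point element-wise constructions fail.

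For element-wise secant and sign heuristics, the guarantees known to us rely on an additional mechanism. Vrahatis, Magoulas, and Plagianakos (2000) and Anastasiadis, Magoulas, and Vrahatis (2005) use line searches to globalize Quickprop and Rprop (Riedmiller & Braun, 1993). Kunstner, Portella, Schmidt, and Harvey (2023) compete with the optimal per-coordinate rates through a backtracking test on the whole objective. Tyurin, Pham, Khrulkov, and Oseledets (2026) treat unknown diagonal smoothness when the optimal value is given. We know of no earlier global convergence theorem for the unsafeguarded element-wise secant rule on coupled quadratics.

We ask whether any member of a class of iterations always converges, a form of question due in root finding to Smale and answered by McMullen (1987). Our methods and our notion of convergence differ from McMullen's. The recurrence behind Theorem 4 is of the kind studied by Quispel, Roberts, and Thompson (1988) and by Hirota, Kimura, and Yahagi (2001). We use their standard description by involutions of a biquadratic curve. Its connection with Wegstein's method appears to be new.

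### 1.2. Contributions

- *Convergence in two variables*: The best iterate of untuned MADAGRAD converges linearly on every strongly convex planar quadratic. The bound has the order of optimally preconditioned gradient descent and is independent of the auxiliary starting point (Theorem 1).
- *Impossibility in three variables*: Every exact rule, and every constant damping of it, diverges from some starting pair on an almost perfectly conditioned quadratic (Theorem 2). This identifies the dimension threshold (Corollary 1).
- *Failure of growth limits*: Under mild conditions, rules that enlarge a learning rate by a finite factor under a persistent gradient diverge on a cross-entropy loss from an open set of initial states (Theorem 3).
- *Role of the absolute value*: The signed rule has a first integral on planar quadratics. It is never superlinear unless it terminates, and it diverges on a set of positive measure whenever the variables are coupled (Theorem 4).

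## 2. Element-wise adaptive methods

Consider the problem
$$\min_{x\in\mathbb R^d} f(x), \tag{1}$$
where $f$ is convex and differentiable with a unique minimizer $x^*$. Write $g_k=\nabla f(x_k)$ and $s_k=x_{k+1}-x_k$, and let $x_{k,i}$ be the $i$th entry of $x_k$. Products, quotients, absolute values and inequalities of vectors are taken entry by entry. The vector of secant slopes is
$$D_k=(g_{k+1}-g_k)/s_k .$$
Given a starting pair $(x_{-1},x_0)$, untuned MADAGRAD is
$$x_{k+1}=x_k-g_k/|D_{k-1}|,\qquad k\ge0 . \tag{2}$$
The signed rule, which is Wegstein's method applied to $\nabla f=0$, is
$$x_{k+1}=x_k-g_k/D_{k-1},\qquad k\ge0 . \tag{3}$$

**Definition 1.** An orbit is *regular* if no entry of $s_k$ or of $g_{k+1}-g_k$ vanishes for any $k\ge-1$.

**Definition 2.** A *two-point element-wise rule* is an update
$$x_{k+1,i}=\Psi(x_{k-1,i},x_{k,i},g_{k-1,i},g_{k,i}),$$
defined whenever the two positions differ and the two derivatives differ. It is *exact* if it returns the minimizer of every separable strongly convex quadratic in one step. It is *convergent in dimension $d$* if every regular orbit on every strongly convex quadratic on $\mathbb R^d$ satisfies $\inf_k\|x_k-x^*\|=0$.

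Any two observations with a positive slope come from a strongly convex quadratic of one variable. A rule is therefore exact precisely when it agrees with (3) at positive slopes. At negative slopes it may do anything.

We also consider rules that carry a positive learning rate $\alpha_k$ and update it from the last two derivatives. If such a rule is invariant under rescaling the objective and rescaling or reflecting each variable, it has the form
$$x_{k+1}=x_k-\alpha_kg_k,\qquad \alpha_{k+1,i}=\alpha_{k,i}\,\psi(g_{k+1,i}/g_{k,i}). \tag{4}$$
Rule (2) corresponds to $\psi(r)=1/|1-r|$. A growth limit replaces the pole at $r=1$ by a finite value.

## 3. Global convergence

Except in Section 3.3, we take $f(x)=\frac12(x-x^*)^TA(x-x^*)$ with $A$ symmetric positive definite.

### 3.1. Two variables

If $A$ is diagonal, then $x_1=x^*$. Otherwise, define
$$b=\frac{|A_{12}|}{\sqrt{A_{11}A_{22}}}\in(0,1),\qquad \kappa_*=\frac{1+b}{1-b},\qquad \|x\|_*=\max_i\sqrt{A_{ii}}\,|x_i| .$$
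The number $\kappa_*$ is the least condition number attainable by diagonal scaling (Forsythe & Straus, 1955).

Rules (2) and (3) commute with translating, rescaling and reflecting the coordinates. In the proofs we may therefore assume
$$x^*=0,\qquad A=\begin{bmatrix}1&-b\\-b&1\end{bmatrix},\qquad A^{-1}=\frac1\delta\begin{bmatrix}1&b\\b&1\end{bmatrix},\qquad \delta=1-b^2 .$$
Then $\|\cdot\|_*$ is the maximum norm, written $\|\cdot\|$ in this subsection. With $t_k=s_{k,2}/s_{k,1}$,
$$D_k=(1-bt_k,\ 1-b/t_k),\qquad (1-D_{k,1})(1-D_{k,2})=b^2 . \tag{5}$$
Under (2) we have
$$g_{k+1}=(D_k-|D_{k-1}|)\,s_k , \tag{6}$$
and under (3) the same identity holds without the absolute value.

**Proposition 1.** *If $d=2$ and $A$ is not diagonal, almost every starting pair has a regular orbit under (2), and likewise under (3).*

**Proof.** By (5) and (6), regularity can first fail after the initial step only if $(t_{k-1},t_k)$ lies on one of finitely many curves. For fixed $t_k$, the number $t_{k+1}$ is a nonzero multiple of the slope of the line joining $|D_{k-1}|$ to $D_k$. As $t_{k-1}$ varies, $|D_{k-1}|$ traces finitely many arcs of hyperbolas. Hence $t_{k-1}\mapsto t_{k+1}$ is piecewise rational and finite-to-one. By Fubini's theorem, null sets have null preimages under $(t_{k-1},t_k)\mapsto(t_k,t_{k+1})$.

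The same holds for $(s_{-1},g_0)\mapsto(t_{-1},t_0)$, because for almost every fixed $s_{-1}$, the ratio $t_0$ is a nonzero multiple of $g_{0,2}/g_{0,1}$. A countable union finishes the proof. The argument for (3) is identical. □

**Theorem 1.** *Let $d=2$, let $A$ be non-diagonal, and put $\rho=1-1/\max\{6,\kappa_*\}$. Every regular orbit of (2) satisfies*
$$\min_{0\le k\le 17n+7}\|x_k-x^*\|_*\le 4\rho^{\,n}\,\|x_0-x^*\|_*\qquad\text{for all } n\ge0 . \tag{7}$$
*Moreover, $x_k\to x^*$ R-linearly along a sequence of indices whose gaps are at most four.*

No such bound can hold for every iterate, since $x_1$ is arbitrarily large when a slope is close to zero. The proof identifies iterates at which these excursions have been undone.

**Proof.** Note that $\rho=\max\{5/6,\ 2b/(1+b)\}\ge b$. We freely exchange the two coordinates and multiply the orbit by nonzero constants.

If $D_{k-1}>0$, then (5), (6) and (2) give
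$$g_{k+1}=b(t_{k-1}-t_k)s_{k,1}\,\bigl(1,\,-1/t_{k-1}\bigr),\qquad x_{k+1}=x_{k-1}-g_{k-1}/D_{k-1}. \tag{8}$$
For $u>0$ let $h(u)=(1+bu)/(u+b)$. This function decreases from $1/b$ to $b$ and satisfies $h(1/u)=1/h(u)$. If $t_{k-1}=-u<0$, then $D_{k-1}>1$, and (8) implies
$$g_{k+1,1}=u\,g_{k+1,2},\qquad x_{k+1,2}=h(u)\,x_{k+1,1},\qquad g_{k+1,2}=\frac{\delta\, x_{k+1,2}}{1+bu}. \tag{9}$$

*Step 1: Aligned indices and their levels.* Call $k\ge0$ *aligned* if the entries of $g_k$ have the same sign, or equivalently if $t_k>0$. Both entries of $x_k$ then have that sign, and $\min_i|x_{k,i}|>b\|x_k\|$. By (9), $t_{k-1}<0$ implies that $k+1$ is aligned.

At an aligned index, say that coordinate $i$ *overshoots* if $g_{k+1,i}g_{k,i}<0$. Suppose that coordinate 1 overshoots. Normalize so that $g_k>0$ and $s_k=-(1,\tau)$, and put $P=|D_{k-1}|$. Then $g_{k+1}=(-a,c)$, where
$$a=1-P_1-b\tau\in(0,\,1-b\tau),\qquad c=b-(1-P_2)\tau .$$
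In particular $P_1<1$. Also $1-P_2\le b^2/(1-P_1)$: this is trivial if $P_2\ge1$, and otherwise follows from (5) and $1-P\le 1-D_{k-1}$. Consequently
$$c\ge\frac{ab}{a+b\tau}>ab,\qquad z:=x_{k+1,2}=\frac{c-ab}{\delta}>0,\qquad c<ab+z . \tag{10}$$
Thus at most one coordinate overshoots. If neither does, call $k$ *quiet*. In that case $k+1$ is aligned, the signs are unchanged, and $|x_{k+1}|<|x_k|$.

Define the *level* of an aligned index by
$$\Lambda_k=\begin{cases}\|x_k\|, & k\text{ is quiet},\\ |x_{k,3-i}|, & \text{coordinate } i\text{ overshoots at }k.\end{cases}$$
Then $b\|x_k\|\le\Lambda_k\le\|x_k\|$. In the normalization above, $\Lambda_k=z+\tau$.

*Step 2: Four quiet indices contract the level.* If $t_{k-1}>b$, then $0<D_{k-1,2}<1$. Hence
$$g_k>0\ \text{ and }\ t_{k-1}>b\quad\Longrightarrow\quad x_{k+1,2}<x_{k,2}-g_{k,2}=b\,x_{k,1}. \tag{11}$$
We also claim that
$$t_{k-1},t_k\in(0,b)\ \text{ and }\ t_{k+1}>0\quad\Longrightarrow\quad t_{k+1}>1/b . \tag{12}$$
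Here the second entry of $g_{k+1}/s_k$ is $-|D_{k,2}|-|D_{k-1,2}|<0$. Alignment forces the first entry, $b(t_{k-1}-t_k)$, to be negative too. Since
$$|D_{k,2}|+|D_{k-1,2}|>|D_{k-1,2}|-|D_{k,2}|=\frac{b(t_k-t_{k-1})}{t_kt_{k-1}},$$
we obtain
$$t_{k+1}=t_k\,\frac{D_{k,1}}{|D_{k,2}|}\,\frac{|D_{k,2}|+|D_{k-1,2}|}{b(t_k-t_{k-1})}>\frac{t_k}{t_{k-1}}\,\frac{1-bt_k}{b-t_k}>\frac1b .$$

Now let $k,\dots,k+3$ be quiet. By (12), one of $t_k,t_{k+1},t_{k+2}$ exceeds $b$. By (11) and monotonicity, $|x_{k+4,2}|\le b\|x_k\|$. The same argument applies to the other coordinate, so $\Lambda_{k+4}\le b\Lambda_k$.

*Step 3: The two outcomes of an overshoot.* Shift the indices so that the overshoot of Step 1 occurs at $k=0$. Then $s_1=(p,-pu)$, where
$$p=\frac{a}{1-b\tau}\in(0,1),\qquad pu=\frac{c\tau}{|\tau-b|}. \tag{13}$$
Since $t_1=-u<0$, index 3 is aligned. By (8),
$$x_{3,1}=x_{1,1}+\frac{a}{1+bu}<x_{1,1}+a=bz,\qquad x_{3,2}=z-\frac{c}{1+b/u}.$$
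If $x_3>0$, call the overshoot a *return*. Then
$$0<x_3<(bz,\,z),\qquad \Lambda_3<z . \tag{14}$$
If $x_3<0$, call it a *crossing*. We claim that then
$$|x_{3,2}|<\tau . \tag{15}$$
This is equivalent to $(1+b/u)(z+\tau)>c$, which follows from (10) if $\tau\ge ab$. If $\tau<ab$, then (13) and (10) give
$$\frac bu>\frac{ab(b-\tau)}{c\tau},\qquad \frac{z+\tau}{\tau}>\frac{z+ab}{ab}>\frac{c}{ab}.$$
Thus $(b/u)(z+\tau)>b-\tau$, and $(1+b/u)(z+\tau)>z+b>c$.

*Step 4: A crossing does not raise the level.* By (6),
$$g_2=p\,\bigl(b(u+\tau),\ -(u+b-u|1-b/\tau|)\bigr), \tag{16}$$
so $s_{2,1}<0$. In a crossing $g_{3,1}<0$, and (8) shows that $t_2=-v$ for some $v>u$. In particular $g_{2,2}<0$.

We have $b|g_{2,2}|\le g_{2,1}$. For $\tau>b$ this is immediate from (16). For $\tau<b$ it is equivalent to $u\ge\tau$, and (10) and (13) give $u/\tau>b(1-b\tau)/(b-\tau)>1$. Since $v=uh(u)|g_{2,2}|/g_{2,1}$, it follows that
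$$u<v\le\frac{uh(u)}{b},\qquad t_3=\frac{vh(v)}{u}>h(v)>b . \tag{17}$$
The formula for $t_3$ comes from (9) and (5). Index 4 is aligned because $t_2<0$. Hence index 3 is quiet and $x_3<x_4<0$. There are two cases.

(i) Suppose $uv\le1$. Then $u<1$, so $\|x_3\|=|x_{3,2}|$ by (9). Moreover,
$$\frac{x_{4,1}}{x_{3,2}}=\frac{b\,(1+v/h(u))}{1+bv}=b\left(1+\frac{\delta uv}{(1+bu)(1+bv)}\right)\le\frac{2b}{1+b}, \tag{18}$$
because $(1+bu)(1+bv)\ge(1+b\sqrt{uv})^2\ge(1+b)^2uv$.

(ii) Suppose $uv>1$. Then $h(u)h(v)<1$, and (17) gives $b<t_3<1/b$. Thus $D_3>0$ and
$$t_4=t_3\,\frac{1-bt_3}{v(t_3-b)}<t_3,$$
where the inequality is equivalent to $t_3>h(v)$. By (8), $g_{5,1}$ has the sign of $s_{4,1}$. So coordinate 1 overshoots at index 4, and $\Lambda_4=|x_{4,2}|$.

In both cases (15) yields
$$\Lambda_4<\tau . \tag{19}$$

Define the *successor* of an aligned index $k$ to be $k+1$ if it is quiet, $k+3$ if it is a return, and $k+4$ if it is a crossing. Successors are aligned, and levels do not increase along a chain of successors.

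*Step 5: A crossing contracts the level by $\rho$ within eight steps.* Continue with the notation of Step 4. If coordinate 1 does not overshoot at index 4, we are in case (i). If coordinate 2 overshoots there, then $\Lambda_4=|x_{4,1}|\le\rho\Lambda_0$ by (18). If index 4 is quiet, then (11), applied to the negated orbit, gives $\Lambda_5\le|x_{4,1}|\le\rho\Lambda_0$.

Suppose now that coordinate 1 overshoots at index 4. Put $\tau'=|s_{4,2}|$ and $z'=|x_{5,2}|$, so that $\tau'+z'=|x_{4,2}|$. Let
$$w=\frac{b(v-u)(1+b/v)}{\delta}.$$
By (17), $b(v-u)\le u(h(u)-b)=\delta/(1+b/u)$, so $0<w<1$. The formula for $t_3$ gives $(1+bv)D_{3,2}=\delta(1+w)$. Together with (9), this yields
$$\tau'=\frac{|x_{4,2}|}{1+w},\qquad z'=w\tau'<\tau' .$$
By (14) and (19), the successor of index 4, which is 7 or 8, has level at most $|x_{3,2}|/(1+w)$.

It remains to show that $|x_{3,2}|$ is small when $w$ is small. From (9), (8) and (16),
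$$|x_{3,2}|=\frac{1+bu}{\delta}\cdot\frac{b(v-u)}{u}\cdot\frac{pb(u+\tau)}{1+bu}=w\,\frac{bv}{v+b}\,p\Bigl(1+\frac\tau u\Bigr).$$
The overshoot at index 4 requires $|D_{3,1}|<1$, so $t_3<2/b$. By (17), this implies $bv/(v+b)<2u$. Also $bv/(v+b)<b$ and $p<1$. Hence
$$|x_{3,2}|\le w\,\bigl(\min\{b,2pu\}+2\tau\bigr).$$
If $\tau\ge b/3$, the minimum is at most $3\tau$. Otherwise (13) and (10) give $2pu<3c\tau/b<3\tau+z$. In either case $|x_{3,2}|\le5w\Lambda_0$. Using (15) as well, the level of the successor is at most
$$\frac{\min\{1,5w\}}{1+w}\,\Lambda_0\le\frac56\,\Lambda_0 .$$

*Step 6: A return contracts the level by $\rho$ within fourteen steps.* Let index 0 be a return, and let $m\ge3$ be the first index from 3 onward at which an overshoot occurs. If there is none before index 7, Step 2 applies. So assume $m\le6$. By (14),
$$0<x_j<(b\Lambda_0,\ \Lambda_0)\qquad\text{for }3\le j\le m .$$
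If coordinate 2 overshoots at $m$, then $\Lambda_m<b\Lambda_0$. If $m$ is a crossing, Step 5 applies. In the remaining case, $m$ is a return of coordinate 1. Then $\Lambda_{m+3}<x_{m+1,2}$, and it suffices to prove $x_{m+1,2}\le b\Lambda_0$.

This follows from (11) if $t_{j-1}>b$ for some $3\le j\le m$, so assume otherwise. Since $m+1$ is not aligned, $t_{m-1}$ is positive, and hence lies in $(0,b)$. The overshoot means that $g_{m+1,1}=b(t_{m-1}-t_m)s_{m,1}<0$, so $0<t_m<t_{m-1}$.

We also have $t_{m-2}<b$, by our assumption if $m\ge4$ and by $t_1<0$ if $m=3$. Implication (12) then forces $t_{m-2}=-v$ for some $v>0$. By (9),
$$t_m=t_{m-1}\,\frac{1-bt_{m-1}}{v(b-t_{m-1})},$$
and $t_m<t_{m-1}$ gives $v>1$. Therefore $x_{m+1,2}<x_{m,2}=h(v)x_{m,1}<b\Lambda_0$.

*Step 7: Conclusion.* From any aligned index, either four quiet indices occur in a row, or an overshoot occurs within three steps. By Steps 2, 5 and 6, the chain of successors contracts the level by $\rho$ within seventeen steps.

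If index 0 is aligned, start the chain there. Otherwise $t_0<0$, and we start at the aligned index 2. In that case $D_0>1$, and by (8) each $x_{2,i}$ is a convex combination of $x_{0,i}$ and $bx_{0,3-i}$. In both cases the initial level is at most $\|x_0\|$. Thus, for every $n$, some chain index $k\le17n+2$ has $\Lambda_k\le\rho^n\|x_0\|$. Since $\|x_k\|\le\Lambda_k/b$ along the chain, the last assertion of the theorem follows.

For (7), we show that one of $x_k,\dots,x_{k+5}$ has norm at most $4\Lambda_k$. If $b\ge1/4$ or $k$ is quiet, take $x_k$. For a return, or a crossing with $u\le1$, take $x_{k+3}$. There remains a crossing with $u>1$ and $b<1/4$, which we again place at index 0. This is case (ii), and (17) gives
$$t_3<\frac{1+bv}{u}\le\frac1u+h(u)<2 .$$
By (8), $x_5$ is parallel to $(t_3-b,\ bt_3-1)$. Hence $\|x_5\|\le4|x_{5,2}|=4z'\le4\Lambda_0$. □

### 3.2. Three or more variables

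The absolute value acts only on negative slopes. In three variables, divergence can occur while every slope stays positive.

**Theorem 2.** *Let $d\ge3$, $\gamma>0$ and $\kappa>1$. There are a strongly convex quadratic on $\mathbb R^d$ with condition number less than $\kappa$, a number $\lambda$ with $|\lambda|>1$, and a regular orbit such that, for all $k\ge0$,*
$$D_{k-1}>0,\qquad x_{k+1}=x_k-\gamma\, g_k/D_{k-1},\qquad \|x_k-x^*\|_2=|\lambda|^k\,\|x_0-x^*\|_2>0 .$$
*For $\gamma=1$, the factor $\lambda$ can be taken arbitrarily close to the golden ratio $\varphi$. For $\gamma\ne1$, it can be taken arbitrarily large in modulus.*

**Proof.** First let $d=3$, $x^*=0$ and $A=I-\beta\mathbf 1\mathbf 1^T$. We seek steps of the form $s_{k,i}=\lambda^k\xi_{i+k}$, with subscripts read modulo 3. Put $\eta=\beta(\xi_1+\xi_2+\xi_3)$. The slopes are then $D_{k,i}=E_{i+k}$, where $E_j=1-\eta/\xi_j$.

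Define $g_k=-D_{k-1}s_k/\gamma$ and $x_k=A^{-1}g_k$ for all integers $k$. These vectors form an orbit precisely when $g_{k+1}-g_k=D_ks_k$, that is, when
$$\lambda\,\xi_{j+1}=\xi_j\,(E_{j-1}/E_j-\gamma),\qquad j=1,2,3 .$$
Since $A$ commutes with cyclic shifts, such an orbit has $\|x_k\|_2=|\lambda|^k\|x_0\|_2$.

Take $(\xi_1,\xi_2,\xi_3)=(\eta/(1-e),\,1,\,\xi)$, so that $E_1=e$, $E_2=1-\eta$ and $E_3=1-\eta/\xi$. The three equations become
$$e\bigl(\lambda(1-e)+\gamma\eta\bigr)=\eta E_3,\qquad \lambda\xi=\frac{e}{1-\eta}-\gamma,\qquad \frac{\lambda\eta}{1-e}=\xi\Bigl(\frac{1-\eta}{E_3}-\gamma\Bigr). \tag{20}$$

Suppose $\gamma=1$. After division by $\eta$, the last equation is $\lambda/(1-e)=(1-\xi)/E_3$. At $\eta=0$ the system has the solution $(e,\lambda,\xi)=(0,\varphi,-1/\varphi)$. Its Jacobian in these three variables is block triangular, with determinant $\lambda(\xi-\lambda)\ne0$. The implicit function theorem gives solutions for small $\eta>0$, and $e=\eta/\varphi+\mathcal O(\eta^2)>0$.

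Suppose $\gamma\ne1$. Substitute $\lambda=1/\nu$, $\xi=\nu\xi'$, $\eta=\nu^2\eta'$ and $e=\nu^3e'$. Then $E_3=1-\nu\eta'/\xi'$, and (20) becomes
$$e'(1-e+\gamma\nu\eta)=\eta'E_3,\qquad \xi'=\frac e{1-\eta}-\gamma,\qquad \frac{\eta'}{1-e}=\xi'\Bigl(\frac{1-\eta}{E_3}-\gamma\Bigr).$$
At $\nu=0$ this is a nonsingular linear system, with solution $\xi'=-\gamma$ and $e'=\eta'=\gamma(\gamma-1)\ne0$. The solution persists for small $\nu$. Choose the sign of $\nu$ so that $e>0$.

In both cases $E_1>0$, while $E_2$ and $E_3$ tend to 1. The sum $\xi_1+\xi_2+\xi_3$ has a nonzero limit. Hence $\beta=\eta/(\xi_1+\xi_2+\xi_3)\to0$, and $A\to I$.

For $d>3$, partition the coordinates into three nonempty sets, and let the columns of $U\in\mathbb R^{d\times3}$ be their normalized indicator vectors. The matrix $\tilde A=I+U(A-I)U^T$ has the same condition number as $A$ and satisfies $\tilde AU=UA$. The sequence $Ux_k$ is an orbit for $\tilde A$ with the same norms and slopes. □

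**Corollary 1.** *An exact two-point element-wise rule that is convergent in dimension $d$ exists if and only if $d\le2$.*

**Proof.** For $d\le2$, rule (2) is exact and Theorem 1 covers the non-separable case. For $d\ge3$, every exact rule generates the orbit of Theorem 2 with $\gamma=1$, because all its slopes are positive. □

These orbits can be scaled to start arbitrarily close to $x^*$, so local convergence fails as well.

### 3.3. Learning rates with limited growth

The orbits of Theorem 2 involve abrupt increases of a learning rate, which suggests making $\psi(1)$ finite in (4). A rule that is to recover geometrically from too small a rate still needs $\psi(1)>1$. We test such rules on
$$F_d(x)=\log\Bigl(1+\sum_{i=1}^d e^{x_i}\Bigr)-\frac1{d+1}\sum_{i=1}^d x_i . \tag{21}$$
This is the softmax cross-entropy for $d+1$ equally frequent classes, with one logit fixed at zero. It is strictly convex, has a 1-Lipschitz gradient, and is minimized at the origin.

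**Theorem 3.** *Let $d\ge3$, and let $\psi$ be positive and Lipschitz near $1$, $-d$ and $-1/d$. Suppose that $\theta=\psi(1)>1$ and*
$$1<\theta^{d-2}\psi(-d)\psi(-1/d)\le\theta^d,\qquad \theta^{d-2}\psi(-1/d)>d . \tag{22}$$
*Then there is a nonempty open set of initial states $(x_0,\alpha_0)$ from which rule (4) makes $F_d(x_k)$ grow geometrically.*

**Proof.** We first construct a scalar orbit. Let $\bar g_j=d/(d+1)$ if $d$ divides $j$, and $\bar g_j=-1/(d+1)$ otherwise. Feed this sequence to (4) with $\bar\alpha_0=d+1$. The steps are
$$\bar s_0=-d,\qquad \bar s_j=\psi(-1/d)\,\theta^{j-1}\quad(1\le j<d),\qquad \bar s_{j+d}=\lambda^d\bar s_j,$$
where $\lambda^d=\theta^{d-2}\psi(-d)\psi(-1/d)$. By (22), $1<\lambda\le\theta$, and
$$\bar x_0:=\frac{\bar s_0+\dots+\bar s_{d-1}}{\lambda^d-1}>0 .$$
With $\bar x_{j+1}=\bar x_j+\bar s_j$, the sequence $z_j=\lambda^{-j}\bar x_j$ has period $d$.

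For $1\le j\le d$ we have $\bar x_j=B+C\theta^j$, with constants $B$ and $C>0$. The function
$$y\mapsto B+Cy^{\log\theta/\log\lambda}-\bar x_0y$$
is convex. It vanishes at $y=\lambda^d$, and it is negative at $y=\lambda$ because $\bar x_1<\bar x_0$. It is therefore negative on $[\lambda,\lambda^d)$, so $z_j<z_0$ for $0<j<d$. Put
$$\Delta=\min\{z_0,\ z_0-z_1,\ \dots,\ z_0-z_{d-1}\}>0 .$$

For $M>0$ define $X_{k,i}=M\lambda^{-i}\bar x_{k+i}=M\lambda^kz_{k+i}$. Fix $\eta\in(0,1)$, and take any initial state with
$$\|x_0-X_0\|_\infty<\eta M,\qquad \Bigl|\log\frac{\alpha_{0,i}}{M\lambda^{-i}\bar\alpha_i}\Bigr|<\eta\quad(1\le i\le d).$$
We show by induction that $\|x_k-X_k\|_\infty\le\Delta M\lambda^k/4$, provided that $\eta$ is small and then $M$ is large.

Suppose the bound holds for all $j\le k$. The entry of $x_j$ with $d\mid j+i$ exceeds zero and all other entries by at least $\Delta M\lambda^j/2$. Hence, for every $i$,
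$$|g_{j,i}-\bar g_{j+i}|\le d\,e^{-\Delta M\lambda^j/2}.$$
The sum of these bounds over all $j\ge0$ tends to zero as $M\to\infty$. Ratios of consecutive $\bar g_j$ take only the values $1$, $-d$ and $-1/d$, near which $\log\psi$ is Lipschitz. So for $M$ large, independently of $k$, every entry of $s_j$ equals the corresponding entry of $X_{j+1}-X_j$ up to a factor in $[e^{-2\eta},e^{2\eta}]$. Therefore
$$\|x_{k+1}-X_{k+1}\|_\infty\le\eta M+(e^{2\eta}-1)\sum_{j\le k}\|X_{j+1}-X_j\|_\infty\le C'\eta M\lambda^{k+1},$$
where $C'\ge1$ does not depend on $\eta$, $M$ or $k$. The choice $\eta\le\Delta/(4C')$ starts and closes the induction. Finally,
$$F_d(x_k)\ge\frac{\max_ix_{k,i}}{d+1}\ge\frac{\Delta M\lambda^k}{2(d+1)} .\qquad\square$$

**Corollary 2.** *For every $\theta>1$ and $\gamma>0$, the damped and growth-limited secant rule $\alpha_k=\min\{\theta\alpha_{k-1},\ \gamma/|D_{k-1}|\}$ diverges on $F_d$ from an open set of initial states, for all sufficiently large $d$.*

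**Proof.** Here $\psi(r)=\min\{\theta,\gamma/|1-r|\}\le\theta$. For large $d$ we have $\psi(-d)=\gamma/(d+1)$, while $\psi(-1/d)$ is bounded away from zero. Thus (22) holds. □

### 3.4. The role of the absolute value

Rules (2) and (3) are both exact. The next result shows that Theorem 1 holds only for the first.

**Theorem 4.** *Let $d=2$, let $A$ be non-diagonal, and consider regular orbits of (3).*

*(a) The quantity*
$$J=\frac{|\det(x_k-x^*,\ x_{k+1}-x^*)|}{|s_{k,1}\,s_{k,2}|}$$
*is positive and independent of $k\ge0$.*

*(b) Every such orbit satisfies $\liminf_k\|x_k-x^*\|_*^{1/k}>0$, so none converges superlinearly.*

*(c) There is a nonempty open interval of values of $J$, depending only on $b$, for which every such orbit diverges geometrically. In particular, (3) diverges from almost every starting pair in a nonempty open set.*

The proof is given in the Appendix.

## 4. Results and discussion

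### 4.1. A planar quadratic

Saab et al. (2022) tested rule (2) with $A_{11}=100$ and $A_{12}=A_{22}=1$. The condition number is about 101, but $b=0.1$ and $\kappa_*=11/9$. The bound (7) would be unchanged if $A_{11}$ were arbitrarily large, whereas the rate of the optimally tuned heavy-ball method would tend to one. This accounts qualitatively for the advantage they observed, although our constants are far from the measured rate. On the same matrix, the signed rule has an orbit that grows by an average factor of about 10.2 per step, by (26) below.

### 4.2. Clipped learning rates

The slopes in Theorem 2 take only three values, so clipping need not intervene. As a numerical illustration, (20) with $\gamma=1$ and $\eta=0.1$ has the approximate solution $(e,\lambda,\xi)=(0.087,\,1.334,\,-0.677)$. The condition number is about 3.3. If the objective is multiplied by 15, the three learning rates are about 0.77, 0.074 and 0.058. All lie inside MADAGRAD's default clipping interval $[0.05,1]$.

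### 4.3. Cross-entropy

Table 1 lists dimensions in which (22) holds. The rules are taken in their basic forms, without backtracking or absolute bounds on the step.

**Table 1.** Rules that diverge on $F_d$ from an open set.

| Rule | $\psi(r)$ | $d$ |
|---|---|---|
| Rule (2), with rates allowed at most to double | $\min\{2,\ 1/\lvert1-r\rvert\}$ | 5 |
| Quickprop step with maximum growth factor 1.75 | $\min\{1.75/\lvert r\rvert,\ 1/\lvert1-r\rvert\}$ | 6 |
| Rprop with factors 1.2 and 0.5 | $1.2/r$ for $r>0$, and $0.5/\lvert r\rvert$ for $r<0$ | 10 |

The cause is the same in each case. Only the largest logit is told that it has gone too far. At each step, two coordinates see a sign change and the other $d-2$ raise their rates. For large $d$, the increases prevail.

### 4.4. Limitations

Theorem 1 concerns quadratics, exact gradients and a subsequence of iterates. Theorem 2 constructs particular orbits, and we have not shown that they attract a set of positive measure. Whether (2) converges from almost every starting pair on quadratics with $d\ge3$ remains open. The open set in Theorem 3 consists of distant points with large initial rates. The negative results do not cover rules with longer memory or with access to function values.

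## 5. Conclusion

For two-point element-wise rules, exactness on separable quadratics is compatible with convergence on all strongly convex quadratics precisely in dimensions one and two. Untuned MADAGRAD attains this limit, while the classical signed rule does not. Constant damping does not restore convergence on quadratics in higher dimension, and growth limits fail on a standard convex loss. A general guarantee for secant-based element-wise learning rates will therefore need a further ingredient, such as longer memory or a test shared among the coordinates.

## Appendix

**Proof of Theorem 4.** We use the normalization of Section 3.1 and the maximum norm. Under (3), identity (8) holds without any sign condition. Hence
$$t_{k+1}t_{k-1}=-\frac{1-bt_k}{1-b/t_k},\qquad \frac{g_{k+1}}{g_k}=1-\frac{D_k}{D_{k-1}} . \tag{23}$$

*(a)* Define
$$K(t,t')=\frac{(t-t')\bigl(1-b(t+t')+tt'\bigr)}{tt'}=t\Bigl(1-\frac b{t'}\Bigr)-\frac{1-bt'}{t}+\frac1{t'}-t' .$$
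With $t'=t_k$, replacing $t=t_{k-1}$ by $t=t_{k+1}$ exchanges the first two terms on the right. Since $K$ is antisymmetric, $K(t_k,t_{k+1})=-K(t_{k-1},t_k)$. Also
$$\delta\det(x_k,s_k)=\det(g_k,As_k)=-s_{k,1}s_{k,2}\det(D_{k-1},D_k),$$
and (5) gives $\det(D_{k-1},D_k)=-bK(t_{k-1},t_k)$. Thus
$$\delta J=|\det(D_{k-1},D_k)|=b\,|K(t_{k-1},t_k)| \tag{24}$$
is constant. If $J=0$, the line through $x_k$ and $x_{k+1}$ contains the origin. Then $x_{k+2}=0$, which contradicts regularity.

*(b)* Fix $k$, and normalize so that $\|s_k\|=|s_{k,1}|=1$. Then $D_{k,1}\ge1-b$. Put $r=D_{k-1}/D_k$ and $R=\|x_{k+2}\|/b$.

At the point $x_k+r_is_k$, the $i$th partial derivative vanishes and the $i$th entry equals $x_{k+2,i}$. This point therefore has norm at most $R$. In particular $|r_1-r_2|\le2R$. By (24), we also have $|r_1-r_2|=\delta J/|D_{k,1}D_{k,2}|$.

By (5), both $D_k$ and $rD_k$ lie on the hyperbola $y_1y_2-y_1-y_2+\delta=0$. Subtracting $r_1$ times the first equation from the second gives
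$$r_1(r_2-1)D_{k,1}D_{k,2}=(r_2-r_1)D_{k,2}+\delta(r_1-1).$$
It follows that
$$|r_1|\,|r_1-1|\le2R\Bigl(|r_1|+\frac1{1-b}+\frac{|r_1-1|}{J}\Bigr).$$
Divide by $\max\{|r_1|,|r_1-1|\}\ge1/2$. Since $|r_1|$ and $|r_1-1|$ are the distances from $x_k+r_1s_k$ to $x_k$ and $x_{k+1}$, we obtain
$$\min\{\|x_k\|,\|x_{k+1}\|\}\le\frac1b\Bigl(3+\frac4{1-b}+\frac2J\Bigr)\|x_{k+2}\| .$$
Let $N_k=\min\{\|g_k\|,\|g_{k+1}\|\}$. By equivalence of norms,
$$N_{k+1}\ge N_k/C, \tag{25}$$
where $C\ge1$ depends only on $b$ and on a positive lower bound for $J$. This proves (b).

*(c)* Let $T$ be the map $(t_{k-1},t_k)\mapsto(t_k,t_{k+1})$. Define $t_*>1$ by
$$t_*+\frac1{t_*}=\omega:=\frac{1+\sqrt{1+8b^2}}{2b}>2 . \tag{26}$$
Then $t_*+t_*^{-1}=b(t_*^2+t_*^{-2})$. By (23), the points $q=(t_*,1/t_*)$ and $q'=(1/t_*,t_*)$ form a 2-cycle of $T$. On this cycle, each step multiplies the gradient entries by $1+t_*^{2}$ and $1+t_*^{-2}$, in alternating order. Two steps multiply both by $\omega^2$. By continuity, there are $\mu>1$ and an open neighborhood $V$ of the cycle such that
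$$(t_{k-1},t_k)\in V\quad\Longrightarrow\quad N_{k+1}\ge\mu N_k . \tag{27}$$

On the cycle, the product of the slopes is $\Pi=1+b^2-b\omega\in(-\delta,0)$. Linearizing (23) in $\log|t_k|$ gives
$$\ell_{k+1}+\ell_{k-1}=(1-\delta/\Pi)\,\ell_k .$$
Since $1-\delta/\Pi>2$, the point $q$ is a hyperbolic saddle of $T^2$. Its level is $c_*=K(q)=(t_*-1/t_*)(2-b\omega)>0$.

Let $\Gamma_c\subset\mathbb P^1\times\mathbb P^1$ be the curve $K=c$. It has bidegree $(2,2)$ and equation
$$(t'-b)\,t^2+(1-t'^2-ct')\,t-t'(1-bt')=0 .$$
The three coefficients in $t$ never vanish together, including at $t'=\infty$. Thus $\Gamma_c$ contains no line of constant $t'$, and by antisymmetry no line of constant $t$. The map $T$ replaces $t$ by the other root and then exchanges the coordinates. It therefore extends to a map $\Gamma_c\to\Gamma_{-c}$ that is jointly continuous in the point and in $c$.

For $c\ne0$, the curve is irreducible over $\mathbb C$. Otherwise it would be the union of the graphs of two Möbius maps. It contains $(0,0)$, $(0,1/b)$ and $(1/b,0)$, so one of these maps would exchange $0$ and $1/b$. That map would be an involution, with a symmetric graph. The antisymmetry of $K$ would then force $c=0$.

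The stable and unstable curves of $q$ lie in $\Gamma_{c_*}$ and cross transversally. An irreducible singular curve of bidegree $(2,2)$ is rational and has exactly one double point, which here is the node $q$. On the normalization, $T^2$ acts as a Möbius map. Its fixed points are the two preimages of $q$, one attracting and one repelling. Hence every $T$-orbit on $\Gamma_{\pm c_*}$ converges to the 2-cycle.

Take $C$ in (25) valid for $|K|\ge c_*/2$, and choose $\sigma\in(0,1)$ with $\mu^{1-\sigma}C^{-\sigma}>1$. Work in the space of real triples $(c,t,t')$ with $(t,t')\in\Gamma_c$. Each triple with $|c|=c_*$ has a finite initial orbit segment that spends a fraction greater than $1-\sigma$ of its time in $V$. By continuity, nearby triples have the same property with the same segment length. By compactness, finitely many of these neighborhoods cover all triples with $\bigl||c|-c_*\bigr|<\eta$, for some $\eta\in(0,c_*/2)$.

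This set of triples is invariant, so each of its orbits splits into such segments of bounded length. By (25) and (27), every regular orbit in it satisfies
$$\liminf_kN_k^{1/k}\ge\mu^{1-\sigma}C^{-\sigma}>1 .$$
By (24), the condition on $c$ defines an open interval of values of $J$. Since $s_{-1}$ and $g_0$ can be chosen freely, it holds on a nonempty open set of starting pairs. Almost all of these are regular by Proposition 1. □

## References

Anastasiadis, A. D., Magoulas, G. D., & Vrahatis, M. N. (2005). New globally convergent training scheme based on the resilient propagation algorithm. *Neurocomputing*, *64*, 253–270.

Barzilai, J., & Borwein, J. M. (1988). Two-point step size gradient methods. *IMA Journal of Numerical Analysis*, *8*(1), 141–148.

Dai, Y.-H., & Liao, L.-Z. (2002). R-linear convergence of the Barzilai and Borwein gradient method. *IMA Journal of Numerical Analysis*, *22*(1), 1–10.

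Fahlman, S. E. (1988). *An empirical study of learning speed in back-propagation networks*. Technical Report CMU-CS-88-162, Carnegie Mellon University.

Forsythe, G. E., & Straus, E. G. (1955). On best conditioned matrices. *Proceedings of the American Mathematical Society*, *6*(3), 340–345.

Hirota, R., Kimura, K., & Yahagi, H. (2001). How to find the conserved quantities of nonlinear discrete equations. *Journal of Physics A*, *34*, 10377–10386.

Kunstner, F., Portella, V. S., Schmidt, M., & Harvey, N. (2023). Searching for optimal per-coordinate step-sizes with multidimensional backtracking. arXiv preprint arXiv:2306.02527.

Li, D., Jiang, X., & Hong, M. (2026). Barzilai-Borwein fails superlinear convergence on an open set of quadratics for every dimension $n\ge4$. arXiv preprint arXiv:2607.21579.

Malitsky, Y., & Mishchenko, K. (2020). Adaptive gradient descent without descent. In *International conference on machine learning*. PMLR.

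McMullen, C. (1987). Families of rational maps and iterative root-finding algorithms. *Annals of Mathematics*, *125*(3), 467–493.

Quispel, G. R. W., Roberts, J. A. G., & Thompson, C. J. (1988). Integrable mappings and soliton equations. *Physics Letters A*, *126*(7), 419–421.

Raydan, M. (1993). On the Barzilai and Borwein choice of steplength for the gradient method. *IMA Journal of Numerical Analysis*, *13*(3), 321–326.

Riedmiller, M., & Braun, H. (1993). A direct adaptive method for faster backpropagation learning: The RPROP algorithm. In *IEEE international conference on neural networks* (pp. 586–591).

Saab, S., Jr., Saab, K., Phoha, S., Zhu, M., & Ray, A. (2022). A multivariate adaptive gradient algorithm with reduced tuning efforts. *Neural Networks*, *152*, 499–509.

Tyurin, A., Pham, Q., Khrulkov, V., & Oseledets, I. (2026). LongTails: Automated research in optimization. arXiv preprint arXiv:2611.13872.

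Vrahatis, M. N., Magoulas, G. D., & Plagianakos, V. P. (2000). Globally convergent modification of the Quickprop method. *Neural Processing Letters*, *12*(2), 159–170.

Wegstein, J. H. (1958). Accelerating convergence of iterative processes. *Communications of the ACM*, *1*(6), 9–13.
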